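\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Toeplitz-like Multipliers Cannot Numerically Stabilize Gaussian Elimination: Hard Inputs and a Sharp Bound for Two-sided Random Circulant Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Qian and Yan asked whether two-sided circulant multipliers, products of circulant and skew-circulant matrices, or other multipliers that preserve Toeplitz structure can make Gaussian elimination with no pivoting numerically safe for every well-conditioned input. We prove that none can. There is a real $n\times n$ matrix $A$ with bounded condition number such that elimination applied to $FAH$ has growth factor at least $\exp(c\sqrt{n/r})$ for \emph{all} well-conditioned $F$ and $H$ of displacement rank at most $r$, even if they are chosen with full knowledge of $A$. Thus polynomial growth requires displacement rank of order at least $n/\log^4n$. For two-sided random circulant multipliers we give an explicit hard input and an upper bound valid for every input. Together they show that the worst-case growth over inputs with condition number $\kappa$ is $\exp(\Theta(\sqrt{n\log\kappa}))$ for $n\le\kappa\le\exp(n/\log^2n)$, and is $\exp(n^{1/2+o(1)})$ already when $\kappa$ is a large constant.
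\end{abstract}

\section{Introduction}

\subsection{Overview}

Hereafter {\em GENP} stands for Gaussian elimination with no pivoting. It can fail on a well-conditioned matrix $A$, and one remedy is to apply it to $FAH$ for random multipliers $F$ and $H$. Pan, Qian and Yan \cite{PQY15} justified this for Gaussian multipliers. They found the much cheaper circulant multipliers just as effective in tests, but showed that a single one fails on the Fourier matrix. They then proposed two repairs, for which they knew no hard input: to multiply on both sides, and to use products of circulant and skew-circulant matrices. Both repairs preserve Toeplitz-like structure, which superfast block elimination needs. Whether they work for every input was left open in \cite[Remark 6.1 and Section 9]{PQY15}.

We settle this question. Namely we

\begin{itemize}
\item construct one well-conditioned input that defeats all well-conditioned Toeplitz-like multipliers at once,
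\item exhibit an explicit hard input for two-sided random circulant multipliers, and
\item prove a matching upper bound for the latter multipliers and every input.
\end{itemize}

\subsection{Multipliers of low displacement rank}

Our main result is Theorem \ref{thall}. For a condition number $\kappa$ above an absolute constant and a displacement rank $r$, it gives a real input $A$ for which the growth factor of $FAH$ is at least
$$\exp\big(c\sqrt{(n/r)\log\kappa}\,\big)$$
for all reasonably conditioned $F$ and $H$ of displacement rank at most $r$. Our notion of displacement rank covers Toeplitz-like and Hankel-like matrices and their sums, products and inverses.

The input is fixed before the multipliers are chosen. So no choice of distribution helps, and neither does any number of restarts or any method of adapting the multipliers to the input. In contrast, an adaptive choice of two permutation matrices, by complete pivoting, always gives quasi-polynomial growth.

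Here is the idea, stated informally. In frequency coordinates the input moves the odd coordinates $b$ places forward with weight $1$ and the even ones $b$ places back with weight $1/\kappa$. The leading block of order $n/2$ prefers the odd coordinates, but at the start of the chain there is a gap in their image. The even coordinates can fill it in $n/b$ steps, at the price $\kappa^{-n/b}$. The multipliers can also fill it, but they couple distant frequencies through few channels, and their price is $e^{-b/r}$. The two prices agree for $b^2=rn\log\kappa$.

\subsection{Two-sided random circulant multipliers}

For these multipliers the square root is the true exponent. Theorem \ref{thup} shows that, for every input with condition number $\kappa$, the growth factor is likely to be at most
$$\exp\big(C\sqrt{n\log(n\kappa)}+C\log n\log(n\kappa)\big).$$
Theorem \ref{thexp} gives an explicit input, a weighted permutation in the Fourier basis, whose growth factor is likely to be at least $\exp(c\sqrt{n\log\kappa})$.

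\subsection{Related works}

In exact arithmetic Toeplitz multipliers do remove the need for pivoting. This was proved in \cite{KS91} for a pair of triangular Toeplitz matrices and in \cite{PZ17} for one circulant matrix. The negative numerical results closest to ours, in \cite{PQY15} and \cite{PZ17}, concern a single circulant or subsampled Fourier multiplier. Polynomial growth is known for dense Haar multipliers \cite{DGR23}, with the sharp exponent found in \cite{U26}. See \cite{PP95} and \cite{PT23} on Fourier and butterfly multipliers. We know of no earlier lower bound for arbitrary or adaptive Toeplitz-like multipliers, and of no bound $\exp(o(n))$ for two-sided circulant preprocessing of a general input.

We borrow several ideas. Directed hopping and exponential diagonal scaling come from the model of Hatano and Nelson \cite{HN96} and from the theory of non-normal Toeplitz matrices \cite{RT92}. Bounding numerical rank by rational approximation follows \cite{BT17} and \cite{BKW25}, with an approximant of Newman's type \cite{N64}. We also use submatrices of maximal volume \cite{GT01} and fractional moments in the manner of \cite{AM93}. Lemma \ref{lescale} is a form of the known polynomial bound on the gap between the structured singular value and its scaled upper bound \cite{D82}, \cite{M93}. The iteration in Lemma \ref{leosc} is modeled on De Giorgi's method of level sets.

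\subsection{Organization of the paper}

Section \ref{sdef} fixes notation, and Section \ref{svol} contains two deterministic estimates. Sections \ref{sexp} and \ref{sall} give the explicit and the universal hard inputs. Section \ref{sup} proves the upper bound and does not depend on Sections \ref{svol}--\ref{sall}. Section \ref{sconc} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

\section{Some definitions}\label{sdef}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Matrices are complex unless stated otherwise, $M^*$ is the Hermitian transpose, $\|M\|$ is the spectral norm, and $\kappa(M)=\|M\|\,\|M^{-1}\|$. We write $M_{k,l}$ for the leading $k\times l$ block, $M[I,J]$ for the submatrix in rows $I$ and columns $J$, and $M[I]$ for the rows $I$.

Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values, and let $v_j(M)=\sigma_1(M)\cdots\sigma_j(M)$. This is the norm of the $j$th compound matrix. Hence $v_j$ is submultiplicative and bounds every minor of order $j$.

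For a nonsingular $n\times n$ matrix $M$ put $\beta(M)=\|M\|\max_k\|M_{k,k}^{-1}\|$. The {\em growth factor} $g(M)$ is the largest modulus of an entry of $M$ or of the Schur complement $\Sigma_k$ of a block $M_{k,k}$, divided by the largest modulus of an entry of $M$. Both quantities are infinite if a leading block is singular. The identity
\begin{equation}\label{eqschur}
M-M\diag(M_{k,k}^{-1},O)M=\diag(O,\Sigma_k)
\end{equation}
gives $\|\Sigma_k\|\le2\beta(M)\|M\|$ and $\|M_{k,k}^{-1}\|\le\|M^{-1}\|+\|M^{-1}\|^2\|\Sigma_k\|$. Therefore
\begin{equation}\label{eqg}
\frac{\beta(M)}{2n\kappa(M)^2}\le g(M)\le2n\beta(M).
\end{equation}

Let $W_n$ be the $n\times n$ matrix with $1/2$ on the two diagonals adjacent to the main one and zeros elsewhere. Its eigenvalues are $\cos(\pi i/(n+1))$, $i=1,\dots,n$.

\begin{definition}
The {\em displacement rank} of $H$ is $\dr(H)=\rank(W_nH-HW_n)$.
\end{definition}

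It is subadditive under sums and products and is preserved by inversion and Hermitian transposition. For a Toeplitz or Hankel matrix, $W_nH-HW_n$ vanishes outside the first and last rows and columns, so $\dr(H)\le4$. If $Z$ is the cyclic shift, then $W_n-(Z+Z^{-1})/2$ has rank at most $2$, and so $\dr(H)\le2\rank(ZH-HZ)+4$. Thus the customary Toeplitz-like matrices \cite{P01} have small displacement rank in our sense.

Let $\omega=\exp(2\pi\sqrt{-1}/n)$ and $U=n^{-1/2}(\omega^{ij})_{i,j=0}^{n-1}$. The circulant matrices are the matrices $U^*DU$ with $D$ diagonal.

\begin{definition}
A {\em random circulant} matrix either has independent eigenvalues uniform on the unit circle, or has a first column of independent real $N(0,1/n)$ variables.
\end{definition}

Up to scaling, these are the random unitary and the Gaussian circulant matrices of \cite{PQY15}. The $2n$ eigenvalues of two independent random circulant matrices $F$ and $H$ split into independent {\em groups}. A group is a uniform point of the circle, a standard real normal variable, or a standard complex normal variable together with its conjugate. Each eigenvalue $z$ satisfies $\mathbb P(|z|\le x)\le x$ for $x<1$ and $\mathbb E|z|\le1$. Hence for $0<\delta<1$,
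\begin{equation}\label{eqcond}
\mathbb P\big(\max\{\kappa(F),\kappa(H)\}>(4n/\delta)^2\big)\le\delta .
\end{equation}

\section{Weighted permutations and volumes (deterministic estimates)}\label{svol}

\begin{definition}
Let $N$ and $b$ be even, $2\le b\le N/2$, and let $\theta\ge1$. Define a permutation $\psi$ of $\{1,\dots,N\}$ by
$$\psi(i)=\begin{cases}i+b,&i\text{ odd},\ i\le N-b,\\ i+1,&i\text{ odd},\ i>N-b,\\ i-b,&i\text{ even},\ i>b,\\ i-1,&i\text{ even},\ i\le b.\end{cases}$$
The {\em chain} $P=P(N,b,\theta)$ is the matrix with $Pe_i=e_{\psi(i)}$ for odd $i$ and $Pe_i=\theta^{-1}e_{\psi(i)}$ for even $i$.
\end{definition}

Clearly $\|P\|=1$ and $\kappa(P)=\theta$.

\begin{lemma}\label{lechain}
Let $\Lambda=\diag(\lambda_i)_{i=1}^N$ with $0\le\lambda_i-\lambda_{i+1}\le\eta$ and $\lambda_b-\lambda_{N-b+1}\ge1$. Let $t>0$ and $2tb\eta\le\log\theta$. Then the nonzero entries of $e^{t\Lambda}Pe^{-t\Lambda}$ are at least $\theta^{-1/2}$ in the odd columns and at most $\theta^{-1/2}$ in the even columns, and
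$$v_{N/2}(e^{t\Lambda}Pe^{-t\Lambda})\le e^{-tb/2}.$$
\end{lemma}
\begin{proof}
The scaling multiplies the entry in column $i$ by $e^{t(\lambda_{\psi(i)}-\lambda_i)}$, which lies between $\theta^{-1/2}$ and $\theta^{1/2}$. So $v_{N/2}$ is the product of the entries in the odd columns. By telescoping,
$$\sum_{i\text{ odd}}(\lambda_i-\lambda_{\psi(i)})\ge\sum_{i\text{ odd},\ i\le b}\lambda_i-\sum_{i\text{ odd},\ i>N-b}\lambda_i\ge b/2.\qedhere$$
\end{proof}

The same scaling has little effect on the volume of an almost invariant subspace. The quadratic term below recalls the strong Szeg\H{o} theorem.

\begin{lemma}\label{levol}
Let $\Lambda$ be real diagonal with $\|\Lambda\|\le1$. Let $X$ have $k$ orthonormal columns, and let $\rank(\Lambda X-XL)\le\rho$ for some matrix $L$. Then for all real $t$,
$$\log v_k(e^{t\Lambda}X)\le t\,\tr(X^*\Lambda X)+\rho t^2.$$
\end{lemma}
\begin{proof}
Let $\phi(t)=\frac12\log\det(X^*e^{2t\Lambda}X)$, and let $\Pi_t$ be the orthogonal projector on the range of $X_t=e^{t\Lambda}X$. Differentiation gives $\phi'(t)=\tr(\Pi_t\Lambda)$ and $\phi''(t)=2\|(I-\Pi_t)\Lambda\Pi_t\|_F^2$. Since $\rank(\Lambda X_t-X_tL)\le\rho$, the matrix $(I-\Pi_t)\Lambda\Pi_t$ has rank at most $\rho$. Its norm is at most $1$, so $\phi''\le2\rho$. Finally $\phi(0)=0$.
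\end{proof}

\section{An explicit hard input for random circulant multipliers}\label{sexp}

Let $n=2k$, let $N$ be the largest even integer below $k$, and let $b$ be the largest even integer not exceeding $\frac12\sqrt{n\log\kappa}$. Index the coordinates by the residues modulo $n$. Let $\widehat P$ act as $P(N,b,\kappa)$ on the coordinates $1,\dots,N$ and also on the coordinates $-1,\dots,-N$. Let it multiply each remaining coordinate by $1$ if its index is odd and by $1/\kappa$ if it is even. The matrix $A=U^*\widehat PU$ has condition number $\kappa$. It is real, because $\widehat P$ is real and commutes with the reflection $i\mapsto-i$.

\begin{theorem}\label{thexp}
There are absolute constants $\kappa_0,c_0,c>0$ with the following property. Let $n$ be even and $\kappa_0\le\kappa\le e^{c_0n}$. Let $A$ be as above, and let $F$ and $H$ be independent random circulant matrices. Then with probability at least $1-\exp(-c\sqrt{n\log\kappa})$, both $\beta(FAH)$ and $g(FAH)$ are at least $\exp(c\sqrt{n\log\kappa})$.
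\end{theorem}
\begin{proof}
For small $c_0$ the integer $n$ is large and $\frac14\sqrt{n\log\kappa}\le b\le n/12$. Write $F=U^*D_1U$, $H=U^*D_2U$ and $V=U_{n,k}$. Then
$$M=(FAH)_{k,k}=V^*D_1\widehat PD_2V.$$

First we show that $\det M$ is small. Let $\Lambda=\diag(\cos(2\pi i/n))_i$ and $t=b/8$. We have $\rank(\Lambda V-VW_k)\le2$ and $\tr(V^*\Lambda V)=0$, so $v_k(e^{\pm t\Lambda}V)\le e^{2t^2}$ by Lemma \ref{levol}. Lemma \ref{lechain} applies to both chains with $\eta=2\pi/n$ and gives $v_k(e^{t\Lambda}\widehat Pe^{-t\Lambda})\le e^{-tb}$. Diagonal matrices commute, and so
$$|\det M|\le e^{4t^2-tb}v_k(D_1)v_k(D_2)=e^{-b^2/16}v_k(D_1)v_k(D_2).$$
Here $v_k(D_1)v_k(D_2)\le\prod(1+|z|)$, where $z$ runs over the $2n$ eigenvalues. This product has expectation at most $C^n$. So with probability at least $1-e^{-n}$ we have $|\det M|\le e^{Cn-b^2/16}$.

Next we close the chains. Let $\mathcal O$ be the set of odd residues. Exactly $b$ odd columns of $\widehat P$ have their entry in an even row. Move these entries, within their columns, to the $b$ odd rows missed by the odd columns. For the resulting matrix $\widehat P'$, the submatrix $\widehat P'[\mathcal O,\mathcal O]$ is a permutation matrix, and $\widehat P'-\widehat P$ has rank at most $b$ and norm at most $2$. Let $M'=V^*D_1\widehat P'D_2V$.

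By the Cauchy--Binet formula, $\det M'$ is a multi-affine polynomial in the $2n$ eigenvalues. One of its coefficients is $\pm|\det V[\mathcal O]|^2=\pm2^{-k}$, because $V[\mathcal O]^*V[\mathcal O]=I/2$. By Lemma \ref{lepoly}(i) and Markov's inequality, $|\det M'|\ge e^{-Cn}$ with probability at least $1-e^{-n}$.

The matrix $M$ is almost surely nonsingular, by the Cauchy--Binet formula and Lemma \ref{lepoly}(i) again, and
$$|\det M'|\le|\det M|\,(1+2\|F\|\,\|H\|\,\|M^{-1}\|)^b.$$
Hence $1+2\|F\|\,\|H\|\,\|M^{-1}\|\ge e^{b/16-Cn/b}\ge e^{b/32}$ if $\kappa_0$ is large. Now use the bound $\|FAH\|\ge\|F\|\,\|H\|/(\kappa(F)\kappa(H))$, the bound (\ref{eqcond}) with $\delta=e^{-b/1000}$, and (\ref{eqg}). The factor $2n\kappa^2$ lost in (\ref{eqg}) is harmless for small $c_0$, since $\log\kappa\le4\sqrt{c_0}\,b$.
\end{proof}

\begin{remark}
We have $FAH=U^*D_1\widehat PD_2U$. So the weighted permutation matrix $\widehat P$ is itself a hard input for two-sided preprocessing by random diagonal scaling and the FFT (cf.\ \cite{PP95}).
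\end{remark}

\section{One hard input for all Toeplitz-like multipliers}\label{sall}

The main result of this section is the following theorem.

\begin{theorem}\label{thall}
There are absolute constants $\kappa_0,c_0,c>0$ with the following property. Let $n$ be even, $r\ge1$, $\kappa\ge\kappa_0$ and $r\log\kappa\le c_0n$. Write $\tau=\sqrt{(n/r)\log\kappa}$. Call a nonsingular $n\times n$ matrix $H$ {\em admissible} if
$$\dr(H)\le r\quad\text{and}\quad\log(n\kappa(H))\le c_0\tau/\log n.$$
Then there is a real $n\times n$ matrix $A$ with $\kappa(A)\le\kappa$ such that
$$\beta(FAH)\ge e^{c\tau}\quad\text{and}\quad g(FAH)\ge e^{c\tau}\quad\text{for all admissible $F$ and $H$.}$$
\end{theorem}

In this section $k=n/2$ and $W_n=Q\Lambda Q^T$, where $Q$ is real orthogonal and $\Lambda=\diag(\lambda_i)$ with $\lambda_i=\cos(\pi i/(n+1))$. Note that $2/n^2\le\lambda_i-\lambda_{i+1}\le\pi/n$ and $\tr\Lambda=0$.

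\subsection{The leading columns of a Toeplitz-like matrix}

These columns span a subspace that is evenly spread over the frequencies.

\begin{lemma}\label{lespread}
Let $H$ be nonsingular with $\dr(H)\le r$, where $r\ge1$. Let the columns of $X$ be an orthonormal basis of the range of $Q^TH_{n,k}$. Put $\Delta=C_1r\log n\,\log(n\kappa(H))$ for a suitable absolute constant $C_1$. Then

(i) $\log v_k(e^{t\Lambda}X)\le2\Delta|t|+(r+1)t^2$ for all real $t$, and

(ii) there is a set $S=\{p_1<\dots<p_k\}$ with $|p_j-2j|\le2\Delta$ for all $j$ and $|\det X[S]|\ge2^{-n/2}$.
\end{lemma}
\begin{proof}
Let $X_0=Q^TH_{n,k}$. Since $W_nI_{n,k}-I_{n,k}W_k$ has rank $1$,
\begin{equation}\label{eqdisp}
\rank(\Lambda X_0-X_0W_k)\le r+1.
\end{equation}
We claim that if $I$ is an initial or a final segment of $\{1,\dots,n\}$, then
\begin{equation}\label{eqclaim}
X[I]\text{ has at most }|I|/2+\Delta-1\text{ singular values}\ge1/n.
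\end{equation}
The spectra of $W_n$ and $W_k$ are symmetric about $0$, so it suffices to treat $I=\{1,\dots,a\}$ with $a<n$. Put $\xi=(\lambda-(\lambda_a+\lambda_{a+1})/2)/2$ and $J=\lceil\log_2(2n^2)\rceil$. Let $l$ be the least integer such that $\epsilon=9^{-l}$ satisfies $2\epsilon\kappa(H)<1/n$. Define
$$q(\lambda)=\frac1{1+u(\xi)^2},\qquad u(\xi)=\prod_{j=0}^J\Big(\frac{2^{-j}-\xi}{2^{-j}+\xi}\Big)^l.$$
For $2^{-J}\le\xi\le1$ all the fractions have modulus at most $1$, and one has modulus at most $1/3$. Also $u(-\xi)=1/u(\xi)$. Hence $1-\epsilon\le q\le1$ on $[\lambda_a,1]$ and $0\le q\le\epsilon$ on $[-1,\lambda_{a+1}]$.

The function $q$ is a constant times a product of $d=2l(J+1)$ factors $\phi(\lambda)=1+\alpha/(\lambda-z)$ with nonreal $z$. For each factor,
$$\phi(\Lambda)X_0-X_0\phi(W_k)=-\alpha(\Lambda-zI)^{-1}(\Lambda X_0-X_0W_k)(W_k-zI)^{-1}.$$
By (\ref{eqdisp}) and telescoping, $\rank(q(\Lambda)X_0-X_0q(W_k))\le d(r+1)$.

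At most $a/2+1$ eigenvalues of $W_k$ exceed $\lambda_{a+1}$, so $q(W_k)$ is within $\epsilon$ of a matrix of rank at most $a/2+1$. Moreover $q(\Lambda)$ is within $\epsilon$ of the coordinate projector on $I$. Thus $X_0[I]$ is within $2\epsilon\|H\|$ of a matrix of rank at most $a/2+1+d(r+1)$. We have $X=X_0R$ with $\|R\|\le\|H^{-1}\|$, and (\ref{eqclaim}) follows.

(i) By (\ref{eqclaim}), $\|X[I]\|_F^2\le|I|/2+\Delta$. Apply this to $I$ and to its complement. Since $\|X\|_F^2=n/2$, we obtain $\big|\|X[I]\|_F^2-|I|/2\big|\le\Delta$. Summation by parts gives $|\tr(X^*\Lambda X)|\le2\Delta$. Now apply Lemma \ref{levol} and (\ref{eqdisp}).

(ii) Choose $S$ to maximize $|\det X[S]|$. The squared moduli of these minors sum to $1$, so $|\det X[S]|^2\ge2^{-n}$. By Cramer's rule the entries of $XX[S]^{-1}$ have modulus at most $1$, and hence $\|X[S]^{-1}\|\le n$. Therefore $X[I]$ has at least $|S\cap I|$ singular values $\ge1/n$. Applying (\ref{eqclaim}) to $I$ and its complement gives $\big||S\cap I|-|I|/2\big|\le\Delta$. Take $I=\{1,\dots,p_j\}$.
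\end{proof}

\subsection{The input matrix}

We may assume that an admissible matrix exists, so that $\tau\ge(\log n)^2/c_0$. Put
$$\rho=r+1,\quad\theta=\kappa/9,\quad s=\big\lfloor\tfrac1{51}\sqrt{\rho n\log\theta}\big\rfloor,\quad t=s/\rho,\quad m=12s,\quad b=400s.$$
For $\kappa_0\ge81$ and small $c_0$ we have
\begin{equation}\label{eqpar}
t\ge\frac{\tau}{204}\ge\log n,\qquad b\le\frac n3,\qquad\frac{n\log\theta}{27}\le bt\le\frac{n\log\theta}{2\pi},
\end{equation}
and Lemma \ref{lespread} holds for every admissible matrix with $\Delta\le s$.

Let $G_1$ and $G_2$ be independent block tridiagonal $n\times n$ matrices with blocks of order $m$, where the last block may be smaller. Their blocks have independent real $N(0,1/(324m))$ entries. In particular all entries in positions $|i-j|\le m$ are Gaussian. Define
$$B_i=I+G_i,\qquad A'=B_1\,P(n,b,\theta)\,B_2,\qquad A=QA'Q^T.$$
The factors $B_1$ and $B_2$ prevent the multipliers from separating the odd coordinates from the even ones.

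Let $\mathcal E$ be the event that all blocks of $G_1$ and $G_2$ have norm at most $1/6$. A standard Gaussian $m\times m$ matrix has norm above $3\sqrt m$ with probability at most $e^{-m/2}$ \cite[Theorem II.13]{DS01}. So $\mathbb P(\mathcal E)\ge1-6ne^{-m/2}>1/2$. On $\mathcal E$ we have $\|G_i\|\le1/2$, and hence $\kappa(A)\le\kappa$ and $1/4\le\|A\|\le9/4$.

For admissible $F$ and $H$, let $X$ and $Y$ be the bases of Lemma \ref{lespread} for $H$ and $F^*$, respectively. Put $M=Y^*A'X$. Then $(FAH)_{k,k}=R_1^*MR_2$ with $\|R_1\|\le\|F\|$ and $\|R_2\|\le\|H\|$, so that
\begin{equation}\label{eqred}
\sigma_k((FAH)_{k,k})\le\|F\|\,\|H\|\,\sigma_k(M).
\end{equation}

\subsection{A small determinant and a large minor}

\begin{lemma}\label{lesmall}
On $\mathcal E$ we have $|\det M|\le e^{n-bt/4}$ for all admissible $F$ and $H$.
\end{lemma}
\begin{proof}
Write $M=(e^{-t\Lambda}Y)^*(e^{t\Lambda}A'e^{-t\Lambda})(e^{t\Lambda}X)$ and bound $v_k$ for each factor. By Lemma \ref{lespread}(i) the two outer factors contribute at most $e^{4st+2\rho t^2}=e^{6st}$. Scaling block by block gives $\|e^{t\Lambda}B_ie^{-t\Lambda}\|\le\frac32e^{2\pi mt/n}$, so $B_1$ and $B_2$ contribute at most $e^{n+76st}$. By Lemma \ref{lechain} and (\ref{eqpar}) the chain contributes at most $e^{-bt/2}=e^{-200st}$. Finally $bt/4=100st$.
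\end{proof}

The next estimate does not involve $\theta$. Its very small failure probability lets us treat all multipliers at once.

\begin{lemma}\label{lelarge}
For every $\Gamma>0$ there is $C_\Gamma$ with the following property. For fixed admissible $F$ and $H$ there is an integer $h$ with $k-b\le h<k$ such that
$$\mathbb P\big(\mathcal E\text{ holds and }v_h(M)<e^{-C_\Gamma n}\big)\le2e^{-\Gamma sn}.$$
\end{lemma}
\begin{proof}
Constants in this proof depend on $\Gamma$. Let $S=\{p_j\}$ and $S'=\{q_j\}$ be the sets of Lemma \ref{lespread}(ii) for $X$ and $Y$. The rows $S$ of $\widetilde X=XX[S]^{-1}$ form the identity matrix, and so do the rows $S'$ of $\widetilde Y=YY[S']^{-1}$. The singular values of $X[S]^{-1}$ and of $Y[S']^{-1}$ are at least $1$. Hence
\begin{equation}\label{eqz}
v_j(Z)\le2^{n/2}\quad\text{for all $j$ and all submatrices $Z$ of $X[S]^{-1}$ or $Y[S']^{-1}$.}
\end{equation}

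Let $h_0=k-b/2$. Consider the submatrix of $B_2\widetilde X$ in the rows $1,3,\dots,2h_0-1$ and the first $h_0$ columns. It equals $((G_2)_{2i-1,p_j})_{i,j\le h_0}$ plus a matrix that depends only on the other entries of $G_2$. If $|i-j|<3s$, then $|2i-1-p_j|\le m$. So we can condition on the other entries and apply Lemma \ref{leband}. Outside an event of probability $e^{-\Gamma sn}$, it gives a minor of modulus at least $e^{-Cn}$ and of a fixed order $h_1>h_0-2s$.

Let $o_1<\dots<o_{h_1}$ be the rows of this minor. They are odd, are less than $n-b$, and satisfy $|o_i-2i|\le4s$. Let $XZ_2$ consist of the corresponding columns of $\widetilde X$, and put $X_1=P(n,b,\theta)B_2XZ_2$. The rows $o_i+b$ of $X_1$ form a square matrix $X_2$ with $|\det X_2|\ge e^{-Cn}$.

Now fix $G_2$. Let $YZ_1$ consist of the columns $b/2+1,\dots,b/2+h_1$ of $\widetilde Y$. The matrix
$$(YZ_1)^*B_1X_1X_2^{-1}=Z_1^*MZ_2X_2^{-1}$$
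equals $((G_1)_{q_{i+b/2},\,o_j+b})_{i,j\le h_1}$ plus a matrix that depends only on the other entries of $G_1$. If $|i-j|<3s$, then $|q_{i+b/2}-o_j-b|\le2s+6s+4s=m$. So, outside another event of probability $e^{-\Gamma sn}$, Lemma \ref{leband} gives a minor of modulus at least $e^{-Cn}$ and of a fixed order $h>h_1-2s\ge k-b$. Therefore
$$e^{-Cn}\le v_h(Z_1)\,v_h(M)\,v_h(Z_2)\,v_h(X_2^{-1}).$$
On $\mathcal E$ we have $v_h(X_2^{-1})=v_{h_1-h}(X_2)/|\det X_2|\le(3/2)^n2^{n/2}e^{Cn}$, by (\ref{eqz}). Apply (\ref{eqz}) to $Z_1$ and $Z_2$ to finish.
\end{proof}

\subsection{From fixed multipliers to all multipliers}

\begin{proof}[Proof of Theorem \ref{thall}]
Let $\mathcal H$ be the set of admissible matrices of norm $1$. A matrix $H$ is determined by its first column and by $E=W_nH-HW_n$, through the recurrence
$$He_{j+1}=2W_nHe_j-He_{j-1}-2Ee_j,\qquad He_0=0.$$
The Chebyshev polynomial of the second kind of degree $j$ is bounded by $j+1$ on $[-1,1]$. Hence $\|H\|\le2n^3(\|He_1\|+\|E\|)$ for every matrix $H$. For $H\in\mathcal H$, the matrix $E$ is a product of an $n\times r$ and an $r\times n$ matrix with entries of modulus at most $2$. So $\mathcal H$ is described by at most $6rn$ bounded real parameters, with a Lipschitz constant polynomial in $n$. Since $t\ge\log n$, it contains an $e^{-t}$-net $\mathcal N$ with $|\mathcal N|\le e^{C_2rtn}\le e^{C_2sn}$.

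Apply Lemma \ref{lelarge} with $\Gamma=2C_2+1$ to all pairs from $\mathcal N$. With positive probability $\mathcal E$ holds and $v_h(M)\ge e^{-C_\Gamma n}$ for all these pairs. Fix such $G_1$ and $G_2$. By Lemma \ref{lesmall} and (\ref{eqpar}),
$$\sigma_k(M)^{k-h}\le\frac{|\det M|}{v_h(M)}\le e^{(C_\Gamma+1)n-bt/4}\le e^{-bt/8}$$
if $\kappa_0$ is large enough. Since $k-h\le b$, we obtain $\sigma_k(M)\le e^{-t/8}$ for all pairs from $\mathcal N$.

By (\ref{eqred}) and approximation, all $F,H\in\mathcal H$ satisfy
$$\sigma_k((FAH)_{k,k})\le e^{-t/8}+2\|A\|e^{-t}\le6e^{-t/8}.$$
Also $\|FAH\|\ge1/(4\kappa(F)\kappa(H))$. Thus $\beta(FAH)\ge e^{t/8}/(24\kappa(F)\kappa(H))$, and this bound does not depend on the scaling of $F$ and $H$. Now recall that $t\ge\tau/204$, that $\log\kappa\le\sqrt{c_0}\,\tau$, and that $\log(n\kappa(F))$ and $\log(n\kappa(H))$ are at most $c_0\tau$. For small $c_0$ the theorem follows from (\ref{eqg}).
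\end{proof}

\begin{corollary}\label{corank}
Fix $a>0$ and let $n$ be even and large. There is a real matrix $A$ with $\kappa(A)\le\kappa_0$ such that $g(FAH)\ge n^{c\log n}$ whenever $F$ and $H$ have condition numbers at most $n^a$ and displacement ranks at most $c_an/\log^4n$. Here $c_a>0$ depends only on $a$. In particular this holds if $F$ and $H$ have such condition numbers and are products of at most $c_an/(4\log^4n)$ Toeplitz or Hankel matrices and their inverses.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thall} with $\kappa=\kappa_0$ and $r=\lfloor c_an/\log^4n\rfloor$.
\end{proof}

\section{An upper bound for two-sided random circulant multipliers}\label{sup}

\begin{theorem}\label{thup}
Let $A$ be any nonsingular $n\times n$ matrix, $n\ge2$, and let $F$ and $H$ be independent random circulant matrices. Let $0<\delta<1$ and $\ell=\log(n\kappa(A)/\delta)$. Then with probability at least $1-\delta$, both $\beta(FAH)$ and $g(FAH)$ are at most
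$$\exp\big(C\sqrt{n\ell}+C\ell\log n\big).$$
\end{theorem}

The proof has two parts. Randomness shows that the inverse of a leading block is polynomially bounded after some diagonal scaling in the Fourier basis. A deterministic lemma then limits how uneven that scaling can be. We begin with the lemma.

\subsection{The spread of a diagonal scaling}

Let $V_j=U_{n,j}$. For a vector $y$ with positive entries, let $T_j(y)=V_j^*\diag(y)V_j$. This is a positive definite Toeplitz matrix, and any $j$ consecutive columns of $U$ give the same matrix. Operations on vectors are entrywise.

\begin{lemma}\label{leosc}
Let $x,y\in\mathbb R^n$ have positive entries, and let $1\le k<n$ and $K\ge n$. Suppose that for all $j$,
\begin{equation}\label{eqhyp}
\sigma_j(T_k(y))\le K\sigma_j(T_k(1/x)^{-1}),\qquad\sigma_j(T_{n-k}(x))\le K\sigma_j(T_{n-k}(1/y)^{-1}).
\end{equation}
Then the ratio of any two of the $2n$ entries of $x$ and $y$ is at most
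$$\exp\big(C\sqrt{n\log K}+C\log K\log n\big).$$
\end{lemma}
\begin{proof}
The hypothesis is invariant under $(k,x,y)\mapsto(n-k,y,x)$ and under $(x,y)\mapsto(1/y,1/x)$. By the first symmetry we may assume that $p=k/n\le1/2$. Write $\ell=\log K$ and $L_y(t)=\sum_i\log(1+ty_i)$ for $t>0$.

{\em Step 1: eliminating $x$.} Every row of $V_j$ has squared norm $j/n$. So Jensen's inequality, applied in an eigenbasis of $T_j(y)$, gives $\tr\phi(T_j(y))\le\frac jn\sum_i\phi(y_i)$ for convex $\phi$. The functions $\log(1+t/u)$ and $-\log(1+tu)$ are convex in $u$, and therefore
\begin{equation}\label{eqjen}
\log\det(I+tT_j(1/y)^{-1})\le\tfrac jnL_y(t)\le\log\det T_j(1+ty).
\end{equation}
Combining this with (\ref{eqhyp}), we obtain
\begin{equation}\label{eqxy}
L_x(t)\le L_y(Kt),\qquad pL_y(t)\le\log\det T_k(1+ty)\le pL_x(Kt)\le pL_y(K^2t).
\end{equation}

Put $\gamma(j)=\log\det T_j(1+ty)-\frac jnL_y(t)$. Then $\gamma\ge0$ and $\gamma(0)=\gamma(n)=0$. The Hadamard--Fischer inequality gives $\det T_{j+1}\det T_{j-1}\le(\det T_j)^2$ for nested positive definite Toeplitz matrices, so $\gamma$ is concave. Since $k\le n/2$, it follows that
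\begin{equation}\label{eqgam}
\gamma(j)\le2\gamma(k)\le2p\,(L_y(K^2t)-L_y(t))\qquad\text{for }j\le k.
\end{equation}

{\em Step 2: halving a level set.} Let $m(N)$ be the mean of $\log y_i$ over the $N$ largest entries of $y$. Fix $N\ge2$, and let $N'=\lceil N/2\rceil$ and $1\le j\le\min\{k,N'\}$. Choose $t=1/(nK^2y_{(N)})$, where $y_{(N)}$ is the $N$th largest entry.

Each of the $N$ largest entries contributes at most $2\ell$ to $L_y(K^2t)-L_y(t)$, and each other entry contributes at most $1/n$. So (\ref{eqgam}) gives $\gamma(j)\le8pN\ell$. For the $N$ largest entries we also have $1+ty_i\le2nK^2ty_i$. Consequently $L_y(t)/n\le m(N)+\log t+4\ell$, and
\begin{equation}\label{equp}
\log\det T_j(1+ty)\le j\,(m(N)+\log t+4\ell)+8pN\ell.
\end{equation}

For a lower bound, list the indices of the $N'$ largest entries in cyclic order and number them modulo $N'$. Consider the $N'$ cyclic shifts of the set of numbers $\lfloor aN'/j\rfloor$, $0\le a<j$. They cover every index equally often. So one of them gives a set $S$ of $j$ indices with $\sum_{i\in S}\log y_i\ge j\,m(N')$.

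Cyclically consecutive elements of $S$ are at least $N'/(2j)$ apart modulo $n$. If $i$ and $i'$ are $d\le j/2$ steps apart in $S$, it follows that $|\omega^i-\omega^{i'}|\ge2dN'/(jn)$. Thus for each $i\in S$,
$$\prod_{i'\in S\setminus\{i\}}|\omega^i-\omega^{i'}|\ge\Big(\frac{2N'}{jn}\Big)^{j-1}\frac{(j-1)!}{2^{j-1}}\ge\Big(\frac{N'}{en}\Big)^{j-1}.$$
By the Vandermonde formula, $|\det V_j[S]|^2\ge n^{-j}(N'/(en))^{j^2}$. Keeping only the term $S$ in the Cauchy--Binet formula, we obtain
$$\log\det T_j(1+ty)\ge j\,(m(N')+\log t)-j\log n-j^2\log(en/N').$$
Comparison with (\ref{equp}) gives
$$m(N')-m(N)\le5\ell+j\log(en/N')+8pN\ell/j.$$
Choose $j=\min\{k,N',\lceil\sqrt{N\ell}\,\rceil\}$. Then $pN/j\le2+\sqrt{N/\ell}$, and so
$$m(N')-m(N)\le21\ell+C\sqrt{N\ell}\,\log(2en/N).$$

{\em Step 3: summation.} Sum the last bound over $N=n,\lceil n/2\rceil,\dots,2$. Let $\bar x$ and $\bar y$ denote the means of $\log x_i$ and $\log y_i$. We obtain
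$$\max_i\log y_i\le\bar y+\Phi,\qquad\Phi=C\sqrt{n\ell}+C\ell\log n.$$
Letting $t\to0$ in the first inequality of (\ref{eqxy}) gives $\sum x_i\le K\sum y_i$. So all $2n$ logarithms are at most $\bar y+\Phi+2\ell$. By the second symmetry they are all at least $\bar x-\Phi-2\ell$. Finally, letting $t\to\infty$ in $L_y(t)\le L_x(Kt)$ gives $\bar y\le\bar x+\ell$.
\end{proof}

\subsection{The growth factor of the preprocessed matrix}

\begin{proof}[Proof of Theorem \ref{thup}]
Write $F=U^*D_1U$, $H=U^*D_2U$, $\widehat A=UAU^*$ and $B=D_1\widehat AD_2$. Then $(FAH)_{k,k}=V_k^*BV_k$. The determinant of this block is a multi-affine polynomial in the $2n$ eigenvalues. It is not identically zero, by the Cauchy--Binet formula, because all $k\times k$ minors of $V_k$ are nonzero and $\widehat A$ has a nonzero minor of order $k$.

Take $\epsilon=(c\delta/n^2)^8$. By Lemma \ref{lepoly}(ii) and (\ref{eqcond}), the following two statements hold with probability at least $1-\delta$.

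(a) For all $k$, the matrix $V_k^*(I+E')B(I+E'')V_k$ is nonsingular for all diagonal $E'$ and $E''$ of norm at most $\epsilon$.

(b) $\log\kappa(B)\le C\ell$.

We assume them and scale $B$ so that $\|B\|=1$. The case $k=n$ is covered by (b), so fix $k<n$. Write $U=(V~|~V_\perp)$ with $V=V_k$, and put
$$M=V^*BV,\qquad R=VM^{-1}V^*,\qquad R'=B-BRB,\qquad\mathcal P=\begin{pmatrix}RB&-R\\-R'&I-BR\end{pmatrix}.$$
By (\ref{eqschur}) we have $R'=V_\perp\Sigma V_\perp^*$, where $\Sigma$ is the Schur complement of $M$ in $U^*BU$. The matrix $\Sigma^{-1}$ is a block of $U^*B^{-1}U$, so $\|\Sigma^{-1}\|\le\|B^{-1}\|$.

We claim that $I-E\mathcal P$ is nonsingular for every diagonal $E=\diag(E_1,E_2)$ with $\|E\|\le\epsilon/2$. Suppose that $\xi=E\mathcal P\xi\ne0$, and write $\xi=(\xi_1,\xi_2)$ and $\mathcal P\xi=(u_1,u_2)$. By the definition of $\mathcal P$, the vector $u_1$ lies in the range of $V$, while $V^*u_2=0$ and $u_2-\xi_2=B(u_1-\xi_1)$. Since $\xi_i=E_iu_i$, this gives
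$$u_2=(I-E_2)^{-1}B(I-E_1)u_1.$$
Here $u_1\ne0$, for otherwise $u_2=0$ and $\xi=0$. Multiplying by $V^*$, we contradict (a). This proves the claim.

Lemma \ref{lescale} now gives positive vectors $x$ and $y$ such that, with $K_0=4n/\epsilon$,
\begin{equation}\label{eqR}
|R_{ij}|\le K_0\sqrt{x_i/y_j},\qquad|R'_{ji}|\le K_0\sqrt{y_j/x_i}\qquad\text{for all $i$ and $j$.}
\end{equation}
Thus $\diag(x)^{-1/2}R\diag(y)^{1/2}$ and $\diag(y)^{-1/2}R'\diag(x)^{1/2}$ have norms at most $nK_0$. Equivalently,
$$\|T_k(1/x)^{1/2}M^{-1}T_k(y)^{1/2}\|\le nK_0,\qquad\|T_{n-k}(1/y)^{1/2}\,\Sigma\,T_{n-k}(x)^{1/2}\|\le nK_0.$$
The first bound says that $T_k(y)^{1/2}=MT_k(1/x)^{-1/2}Z$ with $\|Z\|\le nK_0$. The second gives a similar factorization with $\Sigma^{-1}$ in place of $M$. Since $\|M\|\le1$ and $\|\Sigma^{-1}\|\le\kappa(B)$, hypothesis (\ref{eqhyp}) holds with $K=(nK_0\kappa(B))^2$, and $\log K\le C\ell$.

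By Lemma \ref{leosc} and (\ref{eqR}), $\|M^{-1}\|=\|R\|\le\exp(C\sqrt{n\ell}+C\ell\log n)$. This bounds $\beta(FAH)$, and (\ref{eqg}) bounds $g(FAH)$.
\end{proof}

\begin{corollary}\label{cosharp}
Let $n$ be even and large, and let $F$ and $H$ be independent random circulant matrices. Let $\mathcal G(n,\kappa)$ be the supremum, over all $A$ with $\kappa(A)\le\kappa$, of the median of $g(FAH)$. Then
$$c\sqrt{n\log\kappa}\le\log\mathcal G(n,\kappa)\le C\sqrt{n\log(n\kappa)}\qquad\text{for }\kappa_0\le\kappa\le\exp(n/\log^2n).$$
In particular $\log\mathcal G(n,\kappa)=\Theta(\sqrt{n\log\kappa})$ if also $\kappa\ge n$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thexp} with Theorem \ref{thup} for $\delta=1/4$. In this range $\ell\log n\le C\sqrt{n\ell}$.
\end{proof}

\section{Conclusions}\label{sconc}

No choice of well-conditioned Toeplitz-like multipliers, whether random or adaptive, makes GENP numerically safe for all well-conditioned inputs. For two-sided random circulant multipliers we have found the order of the worst-case logarithm of the growth factor. These results are asymptotic, and we have neither optimized the constants nor run numerical tests. They are compatible with the good behavior reported in \cite{PQY15} for $n\le1024$.

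Our lower bounds need the condition number to exceed an absolute constant, and we do not know whether a unitary input can be hard. For bounded $\kappa$, a factor $\sqrt{\log n}$ separates the two sides of Corollary \ref{cosharp}. We also do not know whether the dependence on $r$ in Theorem \ref{thall} is optimal. Finally, the lower bounds say nothing about the separate question of \cite{PQY15} in which the input is itself Toeplitz-like.

\bigskip
{\bf\LARGE Appendix}
\appendix

\section{Minors of a shifted banded Gaussian matrix}

\begin{lemma}\label{leband}
Let $s\ge1$ and $2s\le h\le n$. Let $G$ be a real $h\times h$ matrix with independent entries, those in positions $|i-j|<3s$ being $N(0,\sigma^2)$ with $\sigma^2=1/(3888s)$. Let $K$ be a fixed complex matrix, and put $h'=s(\lfloor h/s\rfloor-1)>h-2s$. For every $\Gamma>0$ there is $C=C(\Gamma)$ such that, with probability at least $1-e^{-\Gamma sn}$, the matrix $G+K$ has a minor of order $h'$ and modulus at least $e^{-Cn}$.
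\end{lemma}
\begin{proof}
First consider an $s\times2s$ matrix that is the sum of a fixed complex matrix and a matrix of independent $N(0,\sigma^2)$ entries. Let $\mu$ be the largest modulus of its minors of order $s$. By the Cauchy--Binet formula, $\mu\ge2^{-s}\prod_id_i$, where $d_i$ is the distance from row $i$ to the complex span of the preceding rows.

Given those rows, $d_i^2$ is a nonnegative quadratic function of a real Gaussian vector. Its quadratic part is $\mathrm{Re}\,\Pi$ for an orthogonal projector $\Pi$ of rank at least $s$. Since $\mathrm{Re}\,\Pi=(\Pi+\overline\Pi)/2\succeq\Pi/2$, at least $s$ eigenvalues of $\mathrm{Re}\,\Pi$ are at least $1/2$. A noncentral chi-square variable stochastically dominates the central one, so $d_i^2$ dominates $\frac12\sigma^2\chi_s^2$. Stirling's formula gives $\mathbb E(\chi_s^2)^{-s/4}\le(C/s)^{s/4}$. Consequently
\begin{equation}\label{eqmu}
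\mathbb E\,\mu^{-s/2}\le C^{s^2}.
\end{equation}

Now perform $h'/s$ steps of block elimination on $G+K$. Before an odd step $a$, the pivot columns are exactly $1,\dots,(a-1)s$. The pivot rows are all of the rows $1,\dots,as$ except for $s$ leftover rows, whose indices exceed $(a-2)s$. In the current Schur complement take the leftover rows and the $2s$ columns $(a-1)s+1,\dots,(a+1)s$. Pivot on an $s\times s$ submatrix of this block whose determinant has the largest modulus $\mu_a$. This restores the same situation for step $a+1$, with rows and columns interchanged. Even steps are symmetric.

The entries of $G$ in the block used at step $a$ satisfy $|i-j|<3s$. The earlier steps have not examined them, and they enter the Schur complement additively. So (\ref{eqmu}) holds for $\mu_a$ conditionally on the earlier steps. The product $\prod_a\mu_a$ is the modulus of a minor of order $h'$, and $\mathbb E(\prod_a\mu_a)^{-s/2}\le C^{sn}$. Apply Markov's inequality.
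\end{proof}

\section{Multi-affine polynomials in the eigenvalues of random circulant matrices}

A polynomial is {\em multi-affine} if it has degree at most $1$ in each variable. Let $\|f\|$ denote the largest modulus of a coefficient of $f$.

\begin{lemma}\label{lepoly}
Let $z_1,\dots,z_{2n}$ be the eigenvalues of two independent random circulant matrices, and let $f\ne0$ be multi-affine. Then

(i) $\mathbb E|f(z)|^{-1/8}\le C^n\|f\|^{-1/8}$, and

(ii) with probability at least $1-Cn\epsilon^{1/8}$, we have $f((1+w_1)z_1,\dots,(1+w_{2n})z_{2n})\ne0$ for all complex $w_i$ with $|w_i|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $q\ne0$ be multi-affine in the one or two variables of a single group, and let $|\zeta|$ be their common modulus. We claim that $\mathbb P(|q|<x\|q\|)\le C\sqrt x$. For a uniform point $\zeta$ of the circle this follows from the elementary bound
\begin{equation}\label{eqarc}
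\mathbb P\big(|a+a'\zeta|<x\max\{|a|,|a'|\}\big)\le\frac{\arcsin x}{\pi}\le\frac x2,\qquad0<x\le1.
\end{equation}
In the Gaussian cases the monomials $1,\zeta$, or $1,\zeta,\bar\zeta,|\zeta|^2$, are linearly independent in $L^2$, so $\mathbb E|q|^2\ge c\|q\|^2$. The Carbery--Wright inequality \cite[Theorem 8]{CW01} states that $\mathbb P(|u|\le x(\mathbb Eu^2)^{1/2})\le C\sqrt x$ for a nonzero real polynomial $u$ of degree at most $2$ in Gaussian variables. Apply it to the real or the imaginary part of $q$. The claim and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqgroup}
\mathbb E\big[(1+|\zeta|)^{1/4}|q|^{-1/8}\big]\le C\|q\|^{-1/8}.
\end{equation}

Write $f=\sum_\alpha z^\alpha f^\alpha$. Here $z^\alpha$ runs over at most four monomials in one group, and the $f^\alpha$ are nonzero polynomials in the other variables. By (\ref{eqgroup}), the average of $|f|^{-1/8}$ over this group is at most $C(\max_\alpha|f^\alpha|)^{-1/8}$. Part (i) follows by induction on the number of groups. In particular $f(z)\ne0$ almost surely.

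For a set $S$ of indices, let $f_S$ be the sum of the terms of $f$ divisible by $\prod_{i\in S}z_i$. We show that $\mathbb E|f_S/f|^{1/8}\le C^{|S|}$, by induction on $|S|$. Choose a group that meets $S$, and let $S'$ be the part of $S$ outside it. Then
$$|f_S|\le4(1+|\zeta|)^2\,\max_\alpha|f^\alpha|\,\max_\alpha\big|(f^\alpha)_{S'}/f^\alpha\big|.$$
By (\ref{eqgroup}), the average of $|f_S/f|^{1/8}$ over the group is at most $C\sum_\alpha|(f^\alpha)_{S'}/f^\alpha|^{1/8}$. This completes the induction.

The perturbed value in (ii) equals $\sum_Sf_S(z)\prod_{i\in S}w_i$. It is nonzero if the sum $\Xi=\sum_{S\ne\emptyset}\epsilon^{|S|}|f_S/f|$ is less than $1$. By subadditivity, $\mathbb E\,\Xi^{1/8}\le(1+C\epsilon^{1/8})^{2n}-1$. Markov's inequality gives (ii).
\end{proof}

\section{Diagonal scaling}

\begin{lemma}\label{lescale}
Let $\mathcal P$ be an $N\times N$ matrix such that $I-E\mathcal P$ is nonsingular for all complex diagonal $E$ with $\|E\|\le\epsilon$. Then there are positive $w_1,\dots,w_N$ with $|\mathcal P_{ij}|\le(N/\epsilon)\,w_i/w_j$ for all $i$ and $j$.
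\end{lemma}
\begin{proof}
Take a simple directed cycle of nonzero entries of $\mathcal P$, and let $\lambda$ be the geometric mean of their moduli. A diagonal similarity preserves the hypothesis and makes all these moduli equal to $\lambda$. Let the vector $u$ have independent entries uniform on the unit circle at the vertices of the cycle, and zeros elsewhere. By (\ref{eqarc}), with probability at least $1/2$ we have $|(\mathcal Pu)_i|\ge\lambda/N$ at all these vertices. Put $E_{ii}=u_i/(\mathcal Pu)_i$ at these vertices and $E_{ii}=0$ elsewhere. Then $E\mathcal Pu=u$ and $\|E\|\le N/\lambda$. Hence $\lambda<N/\epsilon$.

Give the edge $(i,j)$ the weight $(\epsilon/N)|\mathcal P_{ij}|$. The product of the weights along any cycle is at most $1$. Let $w_i$ be the largest product along a walk starting at $i$, where the empty walk has product $1$. Then $w_i\ge(\epsilon/N)|\mathcal P_{ij}|w_j$.
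\end{proof}

\end{document}
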